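\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\md}{\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\Prob}{Prob}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Exact Asymptotics for Learning Nonlinear Functionals on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Huang, Feng and Zhou showed that a spherical harmonic encoder followed by a ReLU network with $\CN$ parameters approximates every $\lambda$-H\"older functional on the unit ball $K$ of $W_p^r(\sph)$ with error $O((\log\log\CN/\log\CN)^{\lambda r/(d-1)})$. We determine the optimal error up to a factor $1+o(1)$. Let $\delta(P)$ be the best separation that $P$ points of $K$ can have in $L_p$. For all $r>0$, $1\le p\le\infty$ and every concave modulus of continuity $\omega$, the worst-case error of networks with $\CN$ nonzero parameters and $4\le J\le\CN$ layers is $(\frac12+o(1))\,\omega(\delta(\CN J))$. In particular, the order for H\"older functionals is $(\log\CN)^{-\lambda r/(d-1)}$. The spherical harmonic encoder attains the optimal constant among all linear encoders, and discrete or noisy samples come arbitrarily close to it. For $p=2$ and $r\to\infty$, the normalized constant for Lipschitz functionals tends to the exponential rate of the densest sphere packings in high dimension.
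\end{abstract}

\section{Introduction}

In many applications of deep learning the input is a function, such as a signal or a physical field, and the output is a quantity that depends on it nonlinearly. A common design reduces the function to a vector by a linear encoder and passes the vector to a neural network, the decoder. This paper asks how small the error of such a scheme can be for a given number of parameters.

We consider ReLU networks of \emph{depth} $J$, that is, functions
\begin{equation}\label{eq:net}
D=A_J\circ\sigma\circ A_{J-1}\circ\cdots\circ\sigma\circ A_1:\RR^t\to\RR,
\end{equation}
where the maps $A_j$ are affine and $\sigma(x)=\max\{x,0\}$ acts on each coordinate. The \emph{size} of $D$ is its number of nonzero weights and biases. For smooth functions of a fixed number of variables, the optimal orders of approximation by such networks are known \cite{Yar18,Sie23,Nag26}.

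Less is known about functionals. Universality goes back to \cite{CC95} and underlies operator networks such as that of \cite{Lu21}. For $\lambda$-H\"older functionals on a ball of functions of $s$ variables and smoothness $r$, \cite{MH97} obtained the rate $(\log\log\CN/\log\CN)^{\lambda r/s}$ with $\CN$ parameters and a smooth activation. They also gave a lower bound without the iterated logarithm, for parameters that depend continuously on the functional. The same upper rate was proved for ReLU networks in \cite{Song23}. Inputs defined on the unit sphere $\sph\subset\RR^d$ were studied in \cite{YHFZ24}, which is our starting point. Its main theorem gives, on the unit ball $K$ of $W_p^r(\sph)$, a spherical harmonic encoder $E$ and a network $D$ with
\begin{equation}\label{eq:old}
\sup_{f\in K}|F(f)-D\circ E(f)|=O\left(\Big(\frac{\log\log\CN}{\log\CN}\Big)^{\frac{\lambda r}{d-1}}\right).
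\end{equation}
Later, \cite{Li26} used sparse convolutional encoders for inputs with fast frequency decay or mixed smoothness, with rates that again contain powers of $\log\log\CN$. Smooth functionals are treated in \cite{Jiao26}. Lower bounds based on packings of the input set were obtained in \cite{Lan24} for the number of bits and in \cite{LS26} for the number of parameters of ReLU networks.

To our knowledge, none of these works determines the leading constant. The constant matters here, because at a logarithmic rate a fixed factor in the error corresponds to a fixed power of $\CN$. There are three obstacles to finding it. First, upper bounds usually cover $K$ by cells while lower bounds pack it with points, and in high dimension the two give different constants. Second, a deep network can memorize about $\CN^2$ values \cite{VYS22}, but we need it to recognize a union of about $\CN^2$ overlapping balls in a space of growing dimension. Even for disjoint balls with radius comparable to their separation, the construction of \cite{KMY25} has size at least linear in the number of balls. Third, an order estimate for the entropy of $K$ does not show that logarithmic factors in the size leave the constant unchanged.

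We remove these obstacles and obtain the following results.
\begin{itemize}
\item Theorem \ref{thm:main} shows that the optimal error for size $\CN$ and depth $J$ is $(\frac12+o(1))\,\omega(\delta(\CN J))$, where $\omega$ is the modulus of continuity and $\delta$ is the packing distance of $K$. This removes the iterated logarithm from \eqref{eq:old} and identifies the constant. The lower bound holds for all linear encoders and all real weights. By Theorem \ref{thm:single}, the constant cannot be lowered even if the functional is fixed before $\CN$ grows.
\item For $p=2$ and Lipschitz functionals, Theorem \ref{thm:hilbert} places the constant between two explicit numbers with ratio $2$, and shows that its limit as $r\to\infty$ is given by the sphere packing problem.
\item Theorems \ref{thm:discrete} and \ref{thm:noise} carry the sharp bound over to encoders that use only point values, without or with noise.
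\end{itemize}

Section \ref{sec:main} states the results, Section \ref{sec:proof} proves them, and Section \ref{sec:conclusion} concludes. The main notation is collected in Table \ref{tab:notation}.

\section{Main results}\label{sec:main}

Throughout, $d\ge2$, $r>0$, $1\le p\le\infty$ and
\[
\alpha=\frac r{d-1}.
\]
Positive constants $c,C,C_0,\dots$ depend only on $d,r,p$ and the filter $\eta$ below, unless a further dependence is indicated. Unnumbered constants may change from line to line, and $\asymp$ denotes equality up to such constants. A set is \emph{$u$-separated} if its distinct points are at distance at least $u$.

\subsection{Sharp estimate for functionals on a Sobolev ball}

Let $\|\cdot\|_p$ be the norm of $L_p=L_p(\sph,\mu)$, where $\mu$ is the normalized surface measure. We write $\proj_k$ for the projection onto the spherical harmonics of degree $k$, on which the Laplace--Beltrami operator $\Delta_0$ has the eigenvalue $-k(k+d-2)$. The space $\Pi_m$ of spherical polynomials of degree at most $m$ has dimension $\sim2m^{d-1}/(d-1)!$. The Sobolev norm and its unit ball are
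\[
\|f\|_{W_p^r}=\|(I-\Delta_0)^{r/2}f\|_p,\qquad K=\{f\in W_p^r(\sph):\|f\|_{W_p^r}\le1\}.
\]
Since $(I-\Delta_0)^{-r/2}$ is an average of heat operators, $\|f\|_p\le1$ on $K$.

Fix a smooth filter $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $t_n=\dim\Pi_{2n}$, and let $\phi_n:\Pi_{2n}\to\RR^{t_n}$ list the coefficients in an orthonormal basis of spherical harmonics. The encoder of \cite{YHFZ24} is
\begin{equation}\label{eq:enc}
E_n=\phi_n\circ V_n,\qquad V_nf=\sum_{k=0}^{2n}\eta\Big(\frac kn\Big)\proj_kf .
\end{equation}
We use the following standard inequalities; see \cite{DX13} and \cite[Lemma 1]{YHFZ24}.

\begin{lem}\label{lem:basic}
For $n\ge1$ and $g\in\Pi_{2n}$, and whenever the right-hand sides are finite,
\[
\|V_nf\|_p\le C\|f\|_p,\qquad \|f-V_nf\|_p\le Cn^{-r}\|f\|_{W_p^r},\qquad \|g\|_{W_p^r}\le Cn^r\|g\|_p .
\]
\end{lem}

The reproducing kernel of $\Pi_{2n}$ is bounded by $t_n$. Together with Bernstein's inequality on great circles, this gives
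\begin{equation}\label{eq:lip}
\|g\|_\infty\le t_n\|g\|_p,\qquad \operatorname{Lip}(g)\le2n\|g\|_\infty\qquad(g\in\Pi_{2n}),
\end{equation}
where the Lipschitz constant refers to the geodesic distance.

A \emph{concave modulus} is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It is subadditive, and $\omega(su)\le s\,\omega(u)$ for $s\ge1$. We put
\[
\CF_\omega=\{F:K\to\RR\;:\;|F(f)-F(g)|\le\omega(\|f-g\|_p)\text{ for all }f,g\in K\}.
\]

\begin{definition}
The \emph{optimal errors} are
\[
e_{\CN,J}(F)=\inf_{E,D}\,\sup_{f\in K}|F(f)-D\circ E(f)|,\qquad e_{\CN,J}(\CF_\omega)=\sup_{F\in\CF_\omega}e_{\CN,J}(F).
\]
The infimum runs over all $t$, all linear maps $E:W_p^r(\sph)\to\RR^t$, and all networks \eqref{eq:net} of size at most $\CN$ and depth at most $J$. For real $P\ge2$, the \emph{packing distance} of $K$ is
\[
\delta(P)=\sup\Big\{\min_{i\ne j}\|f_i-f_j\|_p\;:\;f_1,\dots,f_{\lceil P\rceil}\in K\Big\}.
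\]
\end{definition}

A network whose depth exceeds its size is constant, so $J=\CN$ means that the depth is unrestricted. The relative error in our estimates is governed by
\[
\gamma_{\CN}=\Big(\frac{\log\log\CN}{\log\CN}\Big)^{\frac{\alpha}{1+\alpha}}.
\]

\begin{thm}\label{thm:main}
There are constants $C$ and $\CN_0$ such that for every concave modulus $\omega$, all $\CN\ge\CN_0$ and all $4\le J\le\CN$,
\[
\Big(\frac12-C\gamma_\CN\Big)\,\omega\big(\delta(\CN J)\big)\;\le\; e_{\CN,J}(\CF_\omega)\;\le\;\Big(\frac12+C\gamma_\CN\Big)\,\omega\big(\delta(\CN J)\big).
\]
The upper bound is attained with the encoder \eqref{eq:enc}, where $n$ is the least integer with $n^{-r}\le\gamma_\CN(\log\CN)^{-\alpha}$. For $J=\CN$ it is attained by a fully connected network of equal widths that has at most $\CN$ parameters, zeros included.
\end{thm}

The last sentence shows that for unrestricted depth the result is the same for both usual ways of counting parameters. Since $\delta(P)\asymp(\log P)^{-\alpha}$ by Proposition \ref{prop:packing} below, we obtain the sharp form of \eqref{eq:old}. Exponents $\lambda>1$ are omitted because they force $F$ to be constant on the convex set $K$.

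\begin{cor}\label{cor:holder}
If $\omega(u)=u^\lambda$ with $0<\lambda\le1$, then, uniformly in $4\le J\le\CN$,
\[
e_{\CN,J}(\CF_\omega)\sim\tfrac12\,\delta(\CN J)^\lambda\asymp(\log\CN)^{-\frac{\lambda r}{d-1}}\qquad(\CN\to\infty).
\]
\end{cor}

Theorem \ref{thm:main} follows from three propositions. The first constructs a decoder, which accepts any polynomial close to the input function.

\begin{prop}\label{prop:decoder}
Let $a,b,n$ be positive integers with $P=ab\ge3$, let $0<\gamma\le\frac12$, and put $H=n\gamma^{-1}\log P$. For every $F\in\CF_\omega$ there is a network $D$ such that
\[
|F(f)-D(\phi_ng)|\le\Big(\frac12+11\gamma\Big)\omega(\delta(P))
\]
whenever $f\in K$, $g\in\Pi_{2n}$ and $\|f-g\|_p\le\gamma\delta(P)$. It can be chosen in each of the following forms:
\begin{enumerate}[label=\textup{(\alph*)}]
\item depth $4$ and size at most $PH^C$;
\item depth at most $bH^C$ and size at most $(a+b)H^C$;
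\item equal widths at most $H^C$, and at most $(a+b)H^C$ parameters, zeros included.
\end{enumerate}
\end{prop}

The second limits the sign patterns that an encoder and a decoder can produce together.

\begin{prop}\label{prop:signs}
Let $Q\ge2$ and $t=\dim\Pi_m$, and let $X\subset\Pi_m$ be finite with $\#X\ge C_0Qt\log(Qt)$. There are signs $s_f\in\{-1,1\}$, $f\in X$, with the following property. If $\CN J\le Q$, $E$ is linear, and $D$ has size at most $\CN$ and depth at most $J$, then $s_fD(Ef)\le0$ for some $f\in X$.
\end{prop}

The third shows that the packing distance varies slowly, which lets us absorb the logarithmic factors in the first two.

\begin{prop}\label{prop:packing}
We have $\delta(P)\asymp(\log P)^{-\alpha}$. If $0<\gamma\le1$ and $\gamma^{1/\alpha}\log P\ge C$, then
\begin{equation}\label{eq:stable}
\delta\big(P^{\,1+c_1\gamma^{1+1/\alpha}}\big)\ge\frac{\delta(P)}{1+\gamma}.
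\end{equation}
Consequently, for each fixed $A>0$,
\begin{equation}\label{eq:slow}
\delta\big(Q(\log Q)^{\pm A}\big)=\big(1+O(\gamma_Q)\big)\,\delta(Q)\qquad(Q\to\infty).
\end{equation}
\end{prop}

In Theorem \ref{thm:main} the hardest functional may change with $\CN$, whereas \eqref{eq:old} concerns a fixed $F$. This difference does not affect the constant.

\begin{thm}\label{thm:single}
For every concave modulus $\omega$ and every $0<\beta<1$ there is one functional $F\in\CF_\omega$ such that
\[
e_{\CN,J}(F)\ge\tfrac12(1-\beta)^3\,\omega\big(\delta(\CN J)\big)
\]
for all sufficiently large $\CN$ and all $J\ge1$.
\end{thm}

\begin{remark}\label{rem:general}
Besides Lemma \ref{lem:basic}, the proofs of Theorems \ref{thm:main} and \ref{thm:single} use three properties of the Sobolev norm: it dominates $\|\cdot\|_p$, the constant function $1$ has norm one, and convolution with a nonnegative zonal kernel of mean one is a contraction. Both theorems therefore hold for the unit ball of any norm with these properties.
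\end{remark}

\begin{example}
Let $d=2$, $p=\infty$, $r=1$, and use the norm $\max\{\|f\|_\infty,\|f'\|_\infty\}$ on the circle. The entropy estimate of \cite{KT61} for Lipschitz functions on an interval of length $2\pi$ gives $\delta(P)\le(4\pi+o(1))/\log_2P$. Conversely, for even $k$ there are $2^{k-o(k)}$ periodic zigzag functions that start at $0$, are bounded by $1$, and have slope $\pm1$ on each of $k$ equal arcs. They are $4\pi/k$-separated. Hence for $1$-Lipschitz functionals, $\omega(u)=u$,
\[
e_{\CN,J}(\CF_\omega)\sim\frac{2\pi}{\log_2(\CN J)}.
\]
Passing from three hidden layers to unrestricted depth asymptotically halves the error.
\end{example}

\subsection{The constant in the Hilbert case}

Let $\Delta_t$ be the maximal density of a packing of $\RR^t$ by equal Euclidean balls, for $t\ge1$, and put
\[
\underline\Delta=\liminf_{t\to\infty}\Delta_t^{1/t},\qquad\overline\Delta=\limsup_{t\to\infty}\Delta_t^{1/t}.
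\]
It is classical that $\underline\Delta\ge\frac12$, and $\overline\Delta\le2^{-0.599}<0.661$ by \cite{KL78}. See \cite{Aub26,Zub26} for recent progress. To our knowledge neither number has been determined.

\begin{thm}\label{thm:hilbert}
Let $p=2$ and $\omega(u)=u$. Let $\underline\kappa$ and $\overline\kappa$ be the lower and upper limits, as $\CN\to\infty$, of
\[
e_{\CN,\CN}(\CF_\omega)\,\Big(\frac{(d-1)!\,\log\CN}{\alpha}\Big)^{\alpha}.
\]
Then $\frac12\le\underline\Delta\le\underline\kappa$ and $\overline\Delta\le\overline\kappa\le1$. Moreover, for fixed $d$,
\[
\lim_{r\to\infty}\underline\kappa=\underline\Delta,\qquad\lim_{r\to\infty}\overline\kappa=\overline\Delta .
\]
\end{thm}

Thus an evaluation of the constant for all $r$ would determine the exponential rate of sphere packing, which explains why Theorem \ref{thm:main} is stated in terms of $\delta$. The value $1$ in Theorem \ref{thm:hilbert} corresponds to the radius of an optimal covering of $K$ by $\CN^2$ balls. For large $r$, the optimal error is smaller than this radius by at least a third.

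\subsection{The encoder with discrete input}

In this subsection and the next, $d\ge3$ and $r>(d-1)/p$. By \cite{BD05}, for each $m\ge1$ there is a cubature rule that is exact on $\Pi_{2m}$ and has $M\asymp m^{d-1}$ nodes $\xi_j$ with weights $0<\lambda_j\le C/M$. Let $\Phi_n(x,y)$ be the integral kernel of $V_n$. The discrete encoder of \cite{YHFZ24} is
\[
\widehat E=\phi_n\circ\widehat V_{n,M},\qquad \widehat V_{n,M}(y)=\sum_{j=1}^M\lambda_jy_j\Phi_n(\xi_j,\cdot)\qquad(y\in\RR^M).
\]
We write $y_f=(f(\xi_j))_{j=1}^M$.

\begin{lem}[\cite{WS17}]\label{lem:WS}
If $m\ge2n$, then $\|f-\widehat V_{n,M}(y_f)\|_p\le C_1n^{-r}$ for all $f\in K$.
\end{lem}

Given $0<\gamma\le\frac12$, we let $n$ be the least positive integer with
\begin{equation}\label{eq:n}
(C_1+1)\,n^{-r}\le\gamma\,\delta(\CN^2).
\end{equation}
Then $n^{d-1}\asymp\gamma^{-1/\alpha}\log\CN$ by Proposition \ref{prop:packing}.

\begin{thm}\label{thm:discrete}
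Let $0<\gamma\le\frac12$, $\CN\ge\CN_0(\gamma)$ and $4\le J\le\CN$. Take $m=2n$, so that $M\le C\gamma^{-1/\alpha}\log\CN$. For every $F\in\CF_\omega$ there is a network $D$ of size at most $\CN$ and depth at most $J$ with
\[
\sup_{f\in K}|F(f)-D\circ\widehat E(y_f)|\le\Big(\frac12+12\gamma\Big)\omega\big(\delta(\CN J)\big).
\]
\end{thm}

The map $f\mapsto\widehat E(y_f)$ is linear, so the lower bound of Theorem \ref{thm:main} applies to it.

\subsection{The encoder with discrete and noisy input}

Now the encoder receives $y_f+\epsilon$, where $\epsilon_1,\dots,\epsilon_M$ are independent, have mean zero and take values in $[-1,1]$.

\begin{thm}\label{thm:noise}
Let $\gamma,\CN,J,n,F$ and $D$ be as in Theorem \ref{thm:discrete}, and let $0<\beta<1$. Use a cubature rule with $m\ge2n$ and $M\ge Cn^{2r+d-1}\log(2n/\beta)$. Then, with probability at least $1-\beta$,
\[
\sup_{f\in K}|F(f)-D\circ\widehat E(y_f+\epsilon)|\le\Big(\frac12+12\gamma\Big)\omega\big(\delta(\CN J)\big).
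\]
\end{thm}

\section{Proof of main results}\label{sec:proof}

We prove the three propositions first and then derive the theorems.

\subsection{Proof of the decoder estimate}

The decoder will test whether its input lies in a union of balls. After discretization, each ball becomes an inequality between integers. The next lemma evaluates $ab$ such inequalities with about $a+b$ parameters, by letting one integer carry $b$ computations in its residues modulo $b$ primes. This use of the Chinese remainder theorem is familiar from residue arithmetic \cite{Gar59} and homomorphic encryption \cite{SV14}. The final division is a variant of the bit extraction of \cite{BMM98}.

For a finite alphabet $Z$ and a word $z\in Z^m$, let $u(z)$ be the vector with entries $u_{k,\zeta}=\mathbf 1\{z_k=\zeta\}$, where $1\le k\le m$ and $\zeta\in Z$.

\begin{lem}\label{lem:crt}
Let $a,b,m,T$ be positive integers, and let $c_{i,j,k}:Z\to\{0,1,2,\dots\}$ be given for $i\le a$, $j\le b$, $k\le m$. Put $\chi(z)=1$ if
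\begin{equation}\label{eq:test}
\sum_{k=1}^mc_{i,j,k}(z_k)\le T
\end{equation}
for some pair $(i,j)$, and $\chi(z)=0$ otherwise. Let $G=2mT\,\#Z\,\log(ab+2)$. There is a network $\Psi$ that takes values in $[0,1]$ on all real inputs and satisfies $\Psi(u(z))=\chi(z)$ for all $z\in Z^m$. It can be chosen with
\begin{enumerate}[label=\textup{(\alph*)}]
\item depth $3$ and size at most $abG^C$, or
\item depth at most $bG^C$ and size at most $(a+b)G^C$, or
\item width at most $G^C$ and depth at most $(a+b)G^C$.
\end{enumerate}
In each case the depth does not depend on the functions $c_{i,j,k}$.
\end{lem}

\begin{proof}
For (a), the sums in \eqref{eq:test} are integers, so we may take
\[
\Psi(u)=1-\sigma\Big(1-\sum_{i,j}\sigma\Big(T+1-\sum_{k,\zeta}c_{i,j,k}(\zeta)u_{k,\zeta}\Big)\Big).
\]

For (b) and (c), let $q_1,\dots,q_b$ be the $b$ smallest primes larger than $a$, and let $q=q_1\cdots q_b$. These primes are among the first $a+b$ primes, so Chebyshev's estimate gives $\log q\le Cb\log(ab+2)$. By the Chinese remainder theorem, applied to each coefficient, there are polynomials $R_{i,k,\zeta}(x)$ of degree at most $T$ with integer coefficients in $[0,q)$ such that
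\[
R_{i,k,\zeta}(x)\equiv x^{c_{i,j,k}(\zeta)}\pmod{q_j,\;x^{T+1}}\qquad(j=1,\dots,b).
\]
Let $W(z)$ be the sum of the coefficients of $1,x,\dots,x^T$ in
\[
\sum_{i=1}^a\prod_{k=1}^mR_{i,k,z_k}(x).
\]
Modulo $q_j$, the integer $W(z)$ equals the number of indices $i$ for which $(i,j)$ satisfies \eqref{eq:test}. This number is at most $a<q_j$. Hence
\begin{equation}\label{eq:divides}
\chi(z)=0\quad\Longleftrightarrow\quad q\text{ divides }W(z).
\end{equation}

We first compute $W(z)$. Fix $i$, and let $v\in\RR^{T+1}$ hold the coefficients of the product of the first $k-1$ factors, truncated at degree $T$. Truncated multiplication by $R_{i,k,\zeta}$ is a fixed linear map $B_\zeta$. All entries of $B_\zeta v$ lie in $[0,\Gamma]$, where $\Gamma=((T+1)q)^m$. Therefore
\[
B_{z_k}v=\sum_{\zeta\in Z}\sigma\big(B_\zeta v-\Gamma(1-u_{k,\zeta})\mathbf 1\big).
\]
This step takes one hidden layer with $(T+1)\#Z$ neurons, and $m\,\#Z$ further neurons pass on the nonnegative vector $u$. So the $i$-th product is computed by a block of $m$ hidden layers of width at most $G^C$. For (b) we place the $a$ blocks side by side and add their results. For (c) we place them one after another and keep the running sum in one more neuron.

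Next we reduce $W=W(z)\in[0,a\Gamma]$ modulo $q$. Let $s$ be the least integer with $2^sq>a\Gamma$. Then $s\le bG^C$. For $l=s-1,\dots,0$ in turn, replace $W$ by
\[
\sigma(W)-2^lq\,\big(\sigma(W-2^lq+1)-\sigma(W-2^lq)\big).
\]
For an integer $W$ the last bracket is $\mathbf 1\{W\ge2^lq\}$, so after this step $0\le W<2^lq$. These $s$ layers of width three produce the remainder of $W(z)$ modulo $q$. We output $\sigma(W)-\sigma(W-1)$. It always lies in $[0,1]$, and it equals $\chi(z)$ by \eqref{eq:divides}. Adding the costs of the two stages gives (b) and (c).
\end{proof}

We apply the lemma to a maximal separated subset of each superlevel set of $F$. Such subsets are used in a similar way to compress nearest neighbor classifiers \cite{GKN14}. The loss of scale between packing and covering arguments, which this step avoids, is also the subject of \cite{Aiy26} in learning theory. To round numbers with a continuous network we use several shifted grids, as is common since \cite{Yar18}.

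\begin{proof}[Proof of Proposition \ref{prop:decoder}]
Write $\delta=\delta(P)\le2$ and $h=\gamma\delta\le1$. We have $H\ge2$. The order estimate in Proposition \ref{prop:packing}, which is proved independently below, gives $1/h\le H^C$. Let $(f,g)$ be any pair as in the statement. The network will not depend on this pair.

\emph{Step 1: discretization.} Since $\|g\|_p\le2$, \eqref{eq:lip} gives $\|g\|_\infty\le2t_n$ and $\operatorname{Lip}(g)\le4nt_n$. Partition $\sph$ into $m\le H^C$ sets $\Omega_k$ of positive measure and diameter at most $h/(4nt_n)$, and pick $x_k\in\Omega_k$. Put
\[
I=\lceil m/h\rceil+1,\qquad Z=\ZZ\cap[-2t_n/h-2,\;2t_n/h].
\]
For a shift $s\in\{0,\dots,I-1\}$ let
\[
v_k^s=\frac{g(x_k)}h-\frac sI,\qquad z_k^s=\lfloor v_k^s\rfloor\in Z,\qquad g_s=\sum_{k=1}^mh\Big(z_k^s+\frac sI\Big)\mathbf 1_{\Omega_k}.
\]
Then $\|g-g_s\|_\infty\le2h$, and so
\begin{equation}\label{eq:3h}
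\|f-g_s\|_p\le3h.
\end{equation}
Call $s$ \emph{good} if the fractional part of every $v_k^s$ is less than $1-1/I$. Each $k$ excludes exactly one shift, so at most $m\le hI$ shifts are not good.

Let $\psi$ be the trapezoid function that equals $1$ on $[0,1-1/I]$ and $0$ outside $(-1/I,1)$. It is a combination of four ReLUs, and each $v_k^s$ is an affine function of $\phi_ng$. Thus one hidden layer of width at most $H^C$ computes all the vectors $u^s=(\psi(v_k^s-\zeta))_{k,\zeta}$. If $s$ is good, then $u^s=u(z^s)$.

\emph{Step 2: superlevel sets.} Put $\theta=\gamma\omega(\delta)$, $L=\lfloor\omega(2)/\theta\rfloor$ and $\tau_l=\inf_KF+l\theta$. The values of $F$ lie in $[\tau_0,\tau_0+\omega(2)]$. By concavity,
\begin{equation}\label{eq:range}
h\,\omega(2)\le2\gamma\,\omega(\delta),\qquad L\le2/h.
\end{equation}
For $1\le l\le L$, let $S_l$ be a maximal subset of $\{w\in K:F(w)\ge\tau_l\}$ whose mutual distances are all strictly larger than $\delta$. By the definition of $\delta(P)$ we have $\#S_l<P$. By maximality, every point of the superlevel set is within distance $\delta$ of $S_l$.

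\emph{Step 3: the tests.} Put $R=\delta+3h$ and $T=\lceil m/\gamma\rceil$. For $w\in S_l$ and $p<\infty$ define
\[
c^s_{w,k}(\zeta)=\Big\lfloor TR^{-p}\int_{\Omega_k}\big|h(\zeta+s/I)-w\big|^p\,\md\mu\Big\rfloor .
\]
For $p=\infty$ let $c^s_{w,k}(\zeta)=0$ if $|h(\zeta+s/I)-w|\le R$ almost everywhere on $\Omega_k$, and $c^s_{w,k}(\zeta)=T+1$ otherwise. Since $T+m\le(1+\gamma)T$, in both cases
\begin{equation}\label{eq:ball}
\|g_s-w\|_p\le R\;\Longrightarrow\;\sum_kc^s_{w,k}(z_k^s)\le T\;\Longrightarrow\;\|g_s-w\|_p\le(1+\gamma)R.
\end{equation}
List the points of $S_l$, with repetitions, as an $a\times b$ array, and let $\Psi_{s,l}$ be the network of Lemma \ref{lem:crt} for these functions. If $S_l$ is empty, let $\Psi_{s,l}=0$. We define
\[
U_s=\tau_0+\theta\sum_{l=1}^L\Psi_{s,l}(u^s),\qquad D(\phi_ng)=\frac1I\sum_{s=0}^{I-1}U_s-\frac12\omega(\delta).
\]
So $D$ consists of the layer from Step 1, followed by $IL\le H^C$ parallel networks from Lemma \ref{lem:crt} with $G\le H^C$. The three cases of the lemma give the forms (a), (b) and (c), after padding with zero neurons in the last case.

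\emph{Step 4: the error.} Let $s$ be good. If $\tau_l\le F(f)$, then some $w\in S_l$ has $\|f-w\|_p\le\delta$, and \eqref{eq:3h} and \eqref{eq:ball} give $\Psi_{s,l}(u^s)=1$. Conversely, if $\Psi_{s,l}(u^s)=1$, then some $w\in S_l$ has
\[
\|f-w\|_p\le(1+\gamma)R+3h\le(1+9\gamma)\delta,
\]
and hence $\tau_l\le F(w)\le F(f)+(1+9\gamma)\omega(\delta)$. Counting the levels $l$, we get
\[
-\gamma\omega(\delta)\le U_s-F(f)\le(1+9\gamma)\omega(\delta).
\]
For the other shifts we still have $U_s\in[\tau_0,\tau_0+\omega(2)]$, so $|U_s-F(f)|\le\omega(2)$. Their proportion is at most $h$. By \eqref{eq:range}, the average of $U_s-F(f)$ lies between $-3\gamma\omega(\delta)$ and $(1+11\gamma)\omega(\delta)$. Subtracting $\frac12\omega(\delta)$ finishes the proof.
\end{proof}

\subsection{Proof of the packing estimate}

We need to combine many overlapping separated sets into one. The next lemma does so by giving them priority in a random order, an idea taken from the random partitions of \cite{CKR05}.

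\begin{lem}\label{lem:select}
Let $S$ be a bounded linear map from a normed space onto $\RR^k$, and let $B$ be the image of the open unit ball. Let $U,\Omega\subset\RR^k$ be bounded and nonempty, with $\Omega$ of positive measure. For $y\in\Omega$, let $X_y$ be a finite $u$-separated set, depending measurably on $y$, with $S(X_y)\subset y+U$. Then $\bigcup_yX_y$ contains a $u$-separated set of cardinality at least
\[
\frac1{\vol(U+uB)}\int_\Omega\#X_y\,\md y.
\]
\end{lem}

\begin{proof}
Draw $y_1,y_2,\dots$ independently and uniformly from $\Omega$. Keep a point $f\in X_{y_i}$ if $Sf\notin y_j+U+uB$ for all $j<i$. If $f$ is kept and $f'\in X_{y_j}$ with $j<i$, then $S(f-f')\notin uB$, so $\|f-f'\|\ge u$. Thus the kept points are distinct and $u$-separated.

Let $\vartheta=\min\{1,\vol(U+uB)/\vol\Omega\}$. Given $y_i$, each point of $X_{y_i}$ is kept with probability at least $(1-\vartheta)^{i-1}$. Summing over $i$, the expected number of kept points is at least $(\vartheta\vol\Omega)^{-1}\int_\Omega\#X_y\,\md y$, which proves the lemma.
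\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:packing}]
The order of $\delta(P)$ is classical, and we recall the argument. By Lemma \ref{lem:basic}, $K$ contains the ball of radius $cm^{-r}$ in $(\Pi_m,\|\cdot\|_p)$. By comparison of volumes, this ball contains $2^{\dim\Pi_m}$ points that are $cm^{-r}/2$-separated. Hence $\delta(P)\ge c(\log P)^{-\alpha}$.

In the other direction, each $f\in K$ is within $C2^{-ir}$ of $V_1f+\sum_{j=1}^i(V_{2^j}-V_{2^{j-1}})f$. For $0\le j\le i$, the $j$-th term lies in a ball of radius $C2^{-jr}$ in a space of dimension at most $C2^{j(d-1)}$. That ball is covered by $\exp(C2^{j(d-1)}(i-j+1))$ balls of radius $2^{-ir}2^{j-i}$. So $K$ is covered by $\exp(C2^{i(d-1)})$ balls of radius $C2^{-ir}$, and $\delta(P)\le C(\log P)^{-\alpha}$.

We turn to \eqref{eq:stable}. Let $S=\sum_{j\le m}\proj_j:L_p\to\Pi_m$, with $m\ge1$ to be chosen, and identify $\Pi_m$ with $\RR^k$. Let $B$ be the image under $S$ of the open unit ball of $L_p$, and let $L=S(K)$. Both sets are bounded, convex and symmetric, and $B$ is open. We have $SV_m=S$, and Lemma \ref{lem:basic} gives $\|V_mf\|_{W_p^r}\le C_2m^r\|f\|_p$. Therefore
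\[
\rho B\subset L,\qquad\rho=m^{-r}/C_2 .
\]
Let $m$ be the largest integer with $\rho\ge8\delta(P)/\gamma$. By the upper bound for $\delta(P)$ and the hypothesis $\gamma^{1/\alpha}\log P\ge C$, we have $m\ge1$ and
\begin{equation}\label{eq:k}
k\ge c\gamma^{1/\alpha}\log P .
\end{equation}

Fix $0<u<\delta(P)$ and a finite $u$-separated set $X\subset K$ with $\#X\ge P$. For $y\in\RR^k$ put
\[
\nu(y)=\#\{f\in X:Sf\in y+\rho B\},\qquad\nu^*(y)=\max_{g\in K}\nu(y-\gamma Sg).
\]
For $j\ge1$ the set $O_j=\{\nu\ge j\}$ is open and lies in $L+\rho B\subset2L$, and $\{\nu^*\ge j\}=O_j+\gamma L$. If $O_j$ is nonempty, the Brunn--Minkowski inequality gives
\[
\vol(O_j+\gamma L)^{1/k}\ge\vol(O_j)^{1/k}+\gamma\vol(L)^{1/k}\ge(1+\gamma/2)\vol(O_j)^{1/k}.
\]
Taking $k$-th powers and summing over $j$, we find
\[
\int\nu^*\ge(1+\gamma/2)^k\int\nu\ge(1+\gamma/2)^kP\vol(\rho B).
\]

Fix a sequence in $K$ whose image under $S$ is dense in $L$. Since the sets $O_j$ are open, the maximum defining $\nu^*(y)$ is attained on this sequence. Let $g_y$ be its first maximizer, which depends measurably on $y$. The set
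\[
X_y=\{f+\gamma g_y:f\in X,\;S(f+\gamma g_y)\in y+\rho B\}\subset(1+\gamma)K
\]
is $u$-separated and has $\nu^*(y)$ points. Apply Lemma \ref{lem:select} with $U=\rho B$ and $\Omega=\{\nu^*\ge1\}$. Since $u/\rho\le\gamma/8$, it yields a $u$-separated subset of $(1+\gamma)K$ of cardinality at least
\[
P\Big(\frac{1+\gamma/2}{1+\gamma/8}\Big)^k\ge P(1+\gamma/3)^k .
\]
Divide this set by $1+\gamma$, use \eqref{eq:k}, and let $u\uparrow\delta(P)$. This proves \eqref{eq:stable}.

Finally, $\gamma_Q^{1+1/\alpha}\log Q=\log\log Q$. So \eqref{eq:slow} follows from the monotonicity of $\delta$ and from \eqref{eq:stable}, applied with $\gamma=C_A\gamma_Q$ for a large constant $C_A$, to $P=Q$ and to $P=Q(\log Q)^{-A}$.
\end{proof}

\subsection{Proof for functionals on a Sobolev ball}

The lower bounds follow the usual route through packings and the VC dimension, as in \cite{Yar18,LS26}. To keep the constant while allowing every linear encoder, we move an almost optimal packing into a space of small dimension. We use the following result of \cite{BHLM19}: for a fixed ReLU architecture with $W\ge2$ real parameters and $J$ layers, the classifiers $\mathbf 1\{D>0\}$ have VC dimension $O(WJ\log W)$.

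\begin{proof}[Proof of Proposition \ref{prop:signs}]
Let $D$ have size at most $\CN$ and depth at most $J$, where $\CN J\le Q$. Delete the hidden neurons that have no nonzero outgoing weight. If a layer disappears, then $D$ is constant, and we represent it with depth one. At most $\CN$ hidden neurons remain. On $\Pi_m\cong\RR^t$ we absorb $E$ into the first affine map.

Now regard as parameters all weights of the first layer, all biases, and the nonzero weights of the other layers. Give one incoming edge of weight zero to any neuron that has none. This architecture has at most $C\CN t$ parameters, so its VC dimension is at most $v=\lceil CQt\log(Qt)\rceil$. It is determined by its widths and by at most $2Q+1$ edges among at most $Q+1$ neurons. Hence at most $Q^{CQ}$ architectures occur, over all choices of $\CN,J,E,D$.

By Sauer's lemma, the functions $\mathbf 1\{D\circ E>0\}$ produce at most $Q^{CQ}(e\,\#X/v)^v$ patterns on $X$. If $C_0$ is large, this is less than $2^{\#X}$. Take a missing pattern, and put $s_f=1$ where it is $1$ and $s_f=-1$ elsewhere.
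\end{proof}

\begin{lem}\label{lem:poly}
There is a constant $A_0$ with the following property. For every $A>0$ and all $Q\ge Q_0(A)$ there are an integer $m$ with $\dim\Pi_m\le(\log Q)^{A_0}$ and a finite set $X\subset K\cap\Pi_m$ with $\#X\ge Q(\log Q)^A$ that is $(1-C_A\gamma_Q)\delta(Q)$-separated.
\end{lem}

\begin{proof}
Let $T_m$ be the integral operator whose kernel is the multiple of $(1+x\cdot y)^m$ with mean one. It is a contraction on $L_p$ and commutes with $(I-\Delta_0)^{r/2}$, so $T_mK\subset K\cap\Pi_m$. When $y$ is distributed according to this kernel, $|x-y|^2/4=(1-x\cdot y)/2$ has the beta distribution with parameters $\frac{d-1}2$ and $m+\frac{d-1}2$. Its mean is at most $C/m$, so $\|g-T_mg\|_\infty\le Cm^{-1/2}\operatorname{Lip}(g)$. By Lemma \ref{lem:basic} and \eqref{eq:lip}, for $f\in K$ and every $n\ge1$,
\[
\|f-T_mf\|_p\le2\|f-V_nf\|_p+\|V_nf-T_mV_nf\|_\infty\le Cn^{-r}+Cnt_nm^{-1/2}.
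\]
Take $n$, and then $m$, to be the integer parts of large fixed powers of $\log Q$. The right-hand side is then at most $(\log Q)^{-\alpha-1}\le C\gamma_Q\delta(Q)$. This choice determines $A_0$. By \eqref{eq:slow}, $K$ contains $\lceil Q(\log Q)^A\rceil$ points that are $(1-O(\gamma_Q))\delta(Q)$-separated. Let $X$ be their image under $T_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} We prove a slightly more general statement. Fix $A>0$, and suppose that $n\le(\log\CN)^A$ and $1/\log\CN\le\gamma\le\frac12$. For $P\le\CN^2$, the factors $H^C$ in Proposition \ref{prop:decoder} are at most $\Lambda=(\log\CN)^{A'}$, where $A'$ depends on $A$. Put
\[
a=\Big\lfloor\frac{\CN}{2\Lambda}\Big\rfloor,\qquad b=\max\Big\{1,\Big\lfloor\frac J{2\Lambda}\Big\rfloor\Big\}.
\]
Use form (a) if $J<2\Lambda$, form (b) if $2\Lambda\le J<\CN$, and form (c) if $J=\CN$. For large $\CN$, the network $D$ has size at most $\CN$ and depth at most $J$. In the last case it has at most $\CN$ parameters, zeros included. Moreover,
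\[
\frac{\CN J}{16\Lambda^2}\le P=ab\le\CN J.
\]
By \eqref{eq:slow}, $\delta(\CN^2)\le\delta(P)\le(1+C_A\gamma_\CN)\delta(\CN J)$. Hence, for all $f\in K$ and $g\in\Pi_{2n}$ with $\|f-g\|_p\le\gamma\delta(\CN^2)$,
\begin{equation}\label{eq:robust}
|F(f)-D(\phi_ng)|\le\Big(\frac12+11\gamma\Big)(1+C_A\gamma_\CN)\,\omega\big(\delta(\CN J)\big).
\end{equation}
For the $n$ of the theorem, Lemma \ref{lem:basic} and Proposition \ref{prop:packing} give $\|f-V_nf\|_p\le C\gamma_\CN\delta(\CN^2)$ on $K$. The upper bound is \eqref{eq:robust} with $g=V_nf$ and $\gamma=C\gamma_\CN$.

\emph{Lower bound.} Apply Lemma \ref{lem:poly} with $Q=\CN J$ and $A=A_0+2$. The set $X$ is $u$-separated with $u=(1-C\gamma_\CN)\delta(\CN J)$, and for large $\CN$ it satisfies the hypothesis of Proposition \ref{prop:signs}. With the signs given there, put $F(f)=\frac12s_f\omega(u)$ on $X$. Then $|F(f)-F(g)|\le\omega(\|f-g\|_p)$ on $X$. Since $\omega$ is subadditive, the formula of \cite{McS34},
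\begin{equation}\label{eq:mcshane}
F(f)=\inf_{w\in X}\big\{F(w)+\omega(\|f-w\|_p)\big\},
\end{equation}
extends $F$ to all of $L_p$ with the same modulus. Every admissible $D\circ E$ has error at least $\frac12\omega(u)$ at some point of $X$. By concavity, $\omega(u)\ge(1-C\gamma_\CN)\omega(\delta(\CN J))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
We use packings at infinitely many scales and keep them apart by their mean values. Define $Q_i$ by $\log Q_i=(1+c_1\beta^{1+1/\alpha})^i$, and let $\delta_i=\delta(Q_i)$. By Proposition \ref{prop:packing}, $\sum_i\delta_i<\infty$, and $\delta_i\ge(1-\beta)\delta_{i-1}$ for large $i$. We only consider $i\ge i_0$, with $i_0$ large. Then we can choose disjoint intervals $[y_i-\delta_i,y_i+2\delta_i)\subset[0,\beta)$.

Lemma \ref{lem:poly} with $Q=Q_i$ and $A=A_0+\alpha+2$ gives a $(1-\beta)\delta_i$-separated set of polynomials in $K$. Their means $\int f\,\md\mu$ lie in $[-1,1]$. So a proportion at least $\delta_i/3\ge c(\log Q_i)^{-\alpha}$ of them have means in one interval of length $\delta_i$. To this subset apply the map $f\mapsto(1-\beta)f+b_i$, where the constant $b_i\in[0,\beta]$ is chosen so that the new means lie in $[y_i,y_i+\delta_i]+\beta\ZZ$.

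The resulting set $X_i$ lies in $K$, because $\|1\|_{W_p^r}=1$. It is $u_i$-separated with $u_i=(1-\beta)^2\delta_i$, and it is still large enough for Proposition \ref{prop:signs} with $Q=Q_i$. Comparing means shows that $X_i$ and $X_j$ are at distance at least $\delta_i+\delta_j$ for $i\ne j$.

Put $F(f)=\frac12s_f\omega(u_i)$ for $f\in X_i$, with the signs of Proposition \ref{prop:signs}. This function has modulus $\omega$ on $\bigcup_iX_i$, and we extend it by \eqref{eq:mcshane}. If $Q_{i-1}<\CN J\le Q_i$, then $e_{\CN,J}(F)\ge\frac12\omega(u_i)$ and $u_i\ge(1-\beta)^3\delta(\CN J)$. Concavity of $\omega$ completes the proof.
\end{proof}

\subsection{Proof for the Hilbert case}

\begin{proof}[Proof of Theorem \ref{thm:hilbert}]
For $p=2$ the set $K$ is an ellipsoid. By the formula for $\dim\Pi_m$, its semi-axes $a_1\ge a_2\ge\cdots$ satisfy $a_j\sim(c_d/j)^\alpha$, where $c_d=2/(d-1)!$. Let $K_t\subset\RR^t$ be the ellipsoid formed by the first $t$ axes. It has the volume of a ball of radius
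\[
G_t=(a_1\cdots a_t)^{1/t}\sim e^\alpha a_t .
\]
Put $P=\CN^2$, $t_*=\alpha^{-1}\log P$ and
\[
\varepsilon=\Big(\frac{c_d}{t_*}\Big)^\alpha=\Big(\frac{\alpha}{(d-1)!\,\log\CN}\Big)^\alpha .
\]
By Theorem \ref{thm:main}, $\underline\kappa$ and $\overline\kappa$ are the lower and upper limits of $\delta(P)/(2\varepsilon)$.

For an ellipsoid with $a_j\sim(c_d/j)^\alpha$, the least radius of a covering by $P$ balls is asymptotic to $(c_d\alpha/\log P)^\alpha=\varepsilon$; see \cite{AB24}. Covering with $P-1$ balls gives $\delta(P)\le(2+o(1))\varepsilon$, that is, $\overline\kappa\le1$.

Averaging over the translates of a nearly optimal periodic packing shows that $K_t$ contains $P$ points that are $u$-separated whenever $\Delta_t(2G_t/u)^t>P$. With $t=\lfloor t_*\rfloor$ we get
\begin{equation}\label{eq:Hlow}
\tfrac12\delta(P)\ge\Delta_t^{1/t}G_tP^{-1/t}=(1+o(1))\,\Delta_t^{1/t}\varepsilon .
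\end{equation}
As $\CN$ grows, $t$ runs through all large integers. Hence $\underline\kappa\ge\underline\Delta$ and $\overline\kappa\ge\overline\Delta$.

For the converse, let $\alpha\ge10$, $k=\lfloor\alpha^{-1/\alpha}t_*\rfloor$ and $l=\lfloor\alpha^{1/\alpha}t_*\rfloor$. Then $a_k\sim\alpha\varepsilon$ and $a_l\sim\varepsilon/\alpha$. Take $P$ points of $K$ that are $(\delta(P)-a_l)$-separated. Their coordinates beyond $l$ have norm at most $a_l$. Their coordinates $k+1,\dots,l$ lie in a ball of radius $a_k$, which for large $P$ is covered by $(3\alpha^2)^{l-k}$ balls of radius $a_l$. Keep the points that belong to the most populated of these balls, and project them onto the first $k$ coordinates. We obtain a $u$-separated set $X\subset K_k$ with
\[
u=\delta(P)-5a_l,\qquad\#X\ge P(3\alpha^2)^{-(l-k)}.
\]
Here $u>0$ for large $P$, by \eqref{eq:Hlow}.

Apply Lemma \ref{lem:select} in Euclidean $\RR^k$, with $S$ the identity, $U=K_k$, $X_y=y+X$, and $\Omega$ a cube whose side tends to infinity. Since $K_k+uB\subset(1+u/a_k)K_k$, we find
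\[
\Delta_k\ge\#X\,\frac{\vol(\frac u2B)}{\vol(K_k+uB)}\ge\#X\Big(\frac{u}{2(1+u/a_k)G_k}\Big)^k .
\]
We have $u/a_k\le2/\alpha+o(1)$. Also $\alpha^{1+1/\alpha}\ge\alpha+\log\alpha$, so
\[
G_kP^{-1/k}\sim e^\alpha\alpha\,\varepsilon\,\exp(-\alpha^{1+1/\alpha})\le\varepsilon .
\]
Combining these estimates, we obtain
\[
\frac{\delta(P)}{2\varepsilon}\le\Delta_k^{1/k}\Big(1+\frac2\alpha\Big)(3\alpha^2)^{\alpha^{2/\alpha}-1}+\frac5{2\alpha}+o(1)\qquad(\CN\to\infty).
\]
The index $k$ also runs through all large integers. Take lower and upper limits in $\CN$, and then let $\alpha\to\infty$. The factor multiplying $\Delta_k^{1/k}$ tends to $1$, which proves the theorem.
\end{proof}

\subsection{Proof for the encoders with discrete and noisy input}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
For $\CN\ge\CN_0(\gamma)$ we have $n\le\log\CN$ and $\gamma\ge1/\log\CN$, so we may take the network $D$ of \eqref{eq:robust}. By Lemma \ref{lem:WS} and \eqref{eq:n}, the polynomial $g=\widehat V_{n,M}(y_f)$ satisfies $\|f-g\|_p\le\gamma\delta(\CN^2)$. Finally, $(\frac12+11\gamma)(1+C\gamma_\CN)\le\frac12+12\gamma$ for large $\CN$.
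\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
As in \cite{YHFZ24}, we bound the noise on a net. The polynomial $w=\widehat V_{n,M}(\epsilon)\in\Pi_{2n}$ does not depend on $f$. Since the cubature rule is exact on $\Pi_{4n}$, for every $x\in\sph$,
\[
\sum_{j=1}^M\lambda_j^2\Phi_n(\xi_j,x)^2\le\frac CM\int_{\sph}\Phi_n(y,x)^2\,\md\mu(y)\le\frac{Ct_n}M .
\]
Hoeffding's inequality gives $\Prob\{|w(x)|>n^{-r}/2\}\le2\exp(-cMn^{-2r-d+1})$. By \eqref{eq:lip}, $\|w\|_\infty$ is at most twice the maximum of $|w|$ over a $1/(4n)$-net, and there is such a net with at most $Cn^{d-1}$ points. Therefore
\[
\Prob\{\|w\|_\infty>n^{-r}\}\le Cn^{d-1}\exp(-cMn^{-2r-d+1})\le\beta,
\]
provided the constant in the condition on $M$ is large. Outside this event, Lemma \ref{lem:WS} and \eqref{eq:n} give $\|f-\widehat V_{n,M}(y_f+\epsilon)\|_p\le\gamma\delta(\CN^2)$ for all $f\in K$. We conclude by \eqref{eq:robust} as before.
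\end{proof}

\section{Conclusion}\label{sec:conclusion}

For functionals with a concave modulus $\omega$ on the unit ball of $W_p^r(\sph)$, the optimal error of a linear encoder followed by a ReLU network is asymptotic to $\frac12\omega(\delta(\CN J))$. Three hidden layers already give the optimal order, and further depth affects only the constant. The spherical harmonic encoder is asymptotically optimal, and its discrete and noisy versions come arbitrarily close.

Two limitations remain. Like other constructions based on bit extraction, our deep decoders use very large weights and depend discontinuously on the functional. Also, we have not shown that $\delta(P)(\log P)^\alpha$ converges. By Theorem \ref{thm:hilbert}, convergence for $p=2$ and all large $r$ would imply that $\Delta_t^{1/t}$ has a limit.

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{c|l}
\hline\hline
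\textbf{Notation}&\textbf{Description}\\\hline
$K$, $\alpha$&unit ball of $W_p^r(\sph)$, and the exponent $r/(d-1)$\\
$\CN$, $J$&bounds on the size and depth of the decoder\\
$\CF_\omega$&functionals on $K$ with modulus of continuity at most $\omega$\\
$e_{\CN,J}$&optimal error over all linear encoders and ReLU decoders\\
$\delta(P)$&best $L_p$ separation of $P$ points of $K$\\
$\gamma_\CN$&$(\log\log\CN/\log\CN)^{\alpha/(1+\alpha)}$\\
$E_n$, $\widehat E$&encoders for functions and for point values\\
$t_n$, $M$&output dimension of the encoder, and number of sample points\\
$\Delta_t$&maximal sphere packing density in $\RR^t$, $t\ge1$\\
\hline\hline
\end{tabular}
\caption{Main notation}\label{tab:notation}
\end{table}

\end{document}
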